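# Delayed Correction Aggregation: The Round Complexity of Federated Learning with Partial Participation and Transient Byzantine Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that caches client messages keeps each message in force until its sender is sampled again. If the message was corrupted, that is also the first chance to retract it. We ask what this wait costs when Byzantine faults are transient. There are $n$ smooth, arbitrarily heterogeneous clients, each participating with probability $p$, and each session is corrupted with probability at most $\delta<1/2$. With exact gradients and $n$ at least polylogarithmic, the minimax number of rounds needed to find an $\varepsilon$-stationary point is
$$
\tilde\Theta\left(\frac1p+\frac{LF^0}{\varepsilon^2}\Big(1+\frac{Q}{pn}\Big)\right),\qquad
Q=\max\Big\{\sqrt n,\ \max_{j\ge1}(n\theta^j)^{\frac{2j}{2j+1}}\Big\},\qquad \theta=4\delta(1-\delta).
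$$
Faults are thus essentially free up to $\delta\approx n^{-1/4}$. Beyond that point, the complexity passes through an infinite sequence of power laws. For constant $\delta$, $Q$ is of order $n\exp(-\sqrt{2\ln(1/\theta)\ln n})$. Our optimizer, DeCoA, attains the bound by amplifying the corrections made by the few clients that return early. With stochastic gradients, its error floor is $\tilde O(\delta\sigma^2)$, with no heterogeneity term.

## 1 Introduction

In federated learning (FL), a server trains a model from gradients computed by many clients (McMahan et al., 2017). Only some clients are available in a given round, and some messages may be Byzantine, that is, arbitrary. When a fixed fraction $\delta$ of clients is permanently Byzantine, the squared gradient norm cannot be driven below order $\delta\zeta^2$, where $\zeta$ measures data heterogeneity (Karimireddy et al., 2022).

Otsuka, Takezawa and Yamada (2026) reach this floor under partial participation. Their optimizer, DeMoA, aggregates a cache that holds one vector for every client, present or absent. Their analysis treats each cache entry as either always honest or always Byzantine.

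Many faults affect a session rather than a client, as with a tampered connection or a hardware error (Turan et al., 2022). The cache then plays two roles. It preserves a false message for about $1/p$ rounds. It also lets the server compare a client with that client's own earlier messages, a test that heterogeneity cannot confuse. This raises a question:

*If a cached message can be checked only when its sender happens to return, how many rounds does exact convergence take?*

Without faults, variance reduction needs about $\sqrt n$ sessions per descent step (Li et al., 2021). Waiting until every client has confirmed its message takes about $n$. We determine the cost for every fault rate bounded away from $1/2$.

**Our Contributions.**

- We introduce *delayed correction aggregation*. When a returning client changes its cache entry, the server divides the change by the probability of such a return.
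- We build the optimizer DeCoA on this rule and bound its round complexity without any heterogeneity assumption (Theorem 3.1). It uses two gradient evaluations per session and tolerates rounds in which every reply is corrupted.
- We prove a lower bound that matches up to logarithms for exact gradients (Theorem 3.2). It covers randomized algorithms with unlimited server memory and adaptive local steps.
- We locate all transitions of the resulting rate (Corollary 3.3).

## 2 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\Pi_{v,\rho}$ denotes projection onto the closed ball with center $v$ and radius $\rho$. Fix $\bar\delta<1/2$ and let $0<\delta\le\bar\delta$. The constants $c,C$ and those hidden in $O(\cdot)$ depend only on $\bar\delta$. We set
$$
\theta=4\delta(1-\delta),\qquad Q_j=(n\theta^j)^{2j/(2j+1)},\qquad Q=\max\{\sqrt n,Q_1,Q_2,\dots\}.
$$

**Assumptions.**

**Assumption 2.1 (Smoothness and lower boundedness).** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth, and $f=\frac1n\sum_i f_i$ satisfies $f(x^0)-\inf f\le F^0$.

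**Assumption 2.2 (Bounded variance).** The honest answer of client $i$ to a query $x$ uses a fresh independent sample. It has mean $\nabla f_i(x)$ and mean squared deviation at most $\sigma^2$.

**Assumption 2.3 (Participation and transient faults).** In round $t$, each client joins $\mathcal S_t$ with probability $p$, independently of the other clients and of the past. The server holds one *session* with each $i\in\mathcal S_t$, in parallel. A session consists of at most $M$ queries. A query may depend on earlier rounds, on $\mathcal S_t$, on the server's randomness, and on earlier answers in the same session.

Conditionally on earlier rounds and on $\mathcal S_t$, each session is corrupted with probability at most $\delta$. An adversary chooses all answers in a corrupted session. It knows the instance and everything up to and including the current round, but not future randomness.

Corruptions within a round may be correlated with each other and with that round's samples.

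**Problem Definition.** Given $\varepsilon$ with $\varepsilon^2\le LF^0/8$, we seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ in as few rounds as possible. Throughout, $K=\lceil 8LF^0/\varepsilon^2\rceil$.

### 2.1 Background: Variance Reduction with Partial Participation

Under arbitrary heterogeneity, a few sampled gradients say little about $\nabla f$. The differences
$$
v_i=\nabla f_i(x)-\nabla f_i(x')
$$
are nevertheless bounded by $R=L\|x-x'\|$. Variance-reduced methods therefore estimate $\bar v=\frac1n\sum_i v_i$ from a sample (Fang et al., 2018; Li et al., 2021).

Descent steps have length about $\varepsilon/L$. If $x$ and $x'$ are $1/\gamma$ steps apart, the estimate needs error about $\gamma R$.

### 2.2 Failure of the Two Natural Defenses

The first defense clips each reply at radius $R$, as Malinovsky et al. (2024) do. This leaves a bias of order $\delta R$, so it stops working after about $1/\delta$ steps.

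The second defense waits until every client has replied often enough for a majority vote. This takes about $n\log n$ sessions.

Combining the two gives about $\sqrt n+\delta n$ sessions per step, which suggests that faults become costly at $\delta=n^{-1/2}$. That conclusion is false. At $\delta=n^{-1/4}$ the combination pays $n^{3/4}$, whereas $\tilde O(\sqrt n)$ suffices.

## 3 Proposed Method

### 3.1 Main Idea: Delayed Correction Aggregation

Long before every client has returned, a few clients have returned several times. The adversary cannot predict which ones, so they form a random audit of the cache.

Keep $x,x'$ fixed for $2J+1$ stages. In each stage, a client appears with probability $q$. Let $A_r$ contain the clients seen in each of the first $r$ stages. Let $m_{i,r}$ be the cache entry of $i\in A_r$ after a vote on its $r$ replies, with $m_{i,0}=0$. The server computes
$$
\hat v=\sum_{r=1}^{2J+1}\frac1{nq^r}\sum_{i\in A_r}(m_{i,r}-m_{i,r-1}).\tag{1}
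$$

**Intuition behind the principle.** In expectation, (1) telescopes as though every client had replied $2J+1$ times. The relative bias therefore falls to about $\theta^{J+1}$.

The weights are large, but corrections are rare. A correction at stage $2j+1$ requires at least $j$ corrupted replies, so that stage contributes relative variance about $\theta^j/(nq^{2j+1})$. Stage $2j+1$ first becomes necessary at accuracy $\gamma\approx\theta^j$. Setting its variance to $\gamma^2$ gives a cost of $\gamma nq\approx Q_j$ sessions per step.

### 3.2 Algorithm: DeCoA

DeCoA takes normalized steps and sums gradient differences over dyadic intervals. Appendix A defines the noise radius $\nu$, the parameters $J$ and $q_*$, the approximate majority Vote, and the fallback Census, which waits for all clients.

**Algorithm 1 (DeCoA).**

1. Set $\eta=\varepsilon/(2L)$. Obtain an estimate $g^0$ of $\nabla f(x^0)$ by Census.
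2. For $k=1,\dots,K-1$:
   - Set $x^k=x^{k-1}-\eta g^{k-1}/\|g^{k-1}\|$, with $0/0=0$.
   - Let $2^h$ be the largest power of two dividing $k$.
   - Set $g^k=g^{k-2^h}+\mathrm{Estimate}(x^k,x^{k-2^h},2^h\varepsilon/2)$.
3. Return a uniformly random element of $x^0,\dots,x^{K-1}$.

**Algorithm 2 ($\mathrm{Estimate}(x,x',R)$).** A *reply* is the difference of the answers at $x$ and $x'$ in one session.

1. If $q_*>1/2$, return the Census estimate of $\bar v$.
2. Set $W=\lceil2q_*/p\rceil$, $q=1-(1-p)^W$ and $A_0=[n]$.
3. For $r=1,\dots,2J+1$, run $W$ rounds. Let $A_r$ consist of the members of $A_{r-1}$ sampled in these rounds. For each $i\in A_r$:
   - Let $y_{i,r}$ be its first reply in this stage, projected by $\Pi_{0,R+\nu}$.
   - Set $z_{i,r}=\mathrm{Vote}(y_{i,1},\dots,y_{i,r})$.
   - If $r\ge2$ and $\|m_{i,r-1}-z_{i,r}\|\le6(r-1)\nu$, set $m_{i,r}=m_{i,r-1}$. Otherwise set $m_{i,r}=z_{i,r}$.
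4. Return (1).

**Why a growing tolerance?** Equation (1) multiplies every change at stage $r$ by $q^{-r}$. The tolerance prevents ordinary gradient noise from causing such a change.

**Communication efficiency.** Clients keep no state. The server stores logarithmically many vectors per client.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Result

Let $\Lambda=\Theta(\log(nK))$ be as in Appendix A. The two theorems are proved in Appendices C and D.

**Theorem 3.1 (Upper bound).** Suppose Assumptions 2.1–2.3 hold with $M\ge2$, and $\varepsilon^2\ge C\Lambda^5\delta\sigma^2$. Then DeCoA returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ within
$$
C\Lambda^4\left[\frac1p+\frac{LF^0}{\varepsilon^2}\Big(1+\frac{Q}{pn}\Big)+\frac{LF^0\sigma^2}{pn\varepsilon^4}\right]
$$
rounds.

**Theorem 3.2 (Lower bound).** Let $\sigma=0$, $D=\lceil64\ln(16nMK^2)\rceil$ and $n\ge CD^2$. Suppose a randomized algorithm uses at most $T$ rounds and guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ under Assumptions 2.1–2.3 in every dimension. Then
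$$
T\ge\frac{c}{D^4}\left[\frac1p+\frac{LF^0}{\varepsilon^2}\Big(1+\frac Q{pn}\Big)\right].
$$
This holds even if sessions are corrupted independently, each with probability $\delta$.

#### 3.3.2 Discussion

**Dependence on $\delta$.** The factor $Q$ behaves as follows.

**Corollary 3.3.** Let $n\ge2$ and write $\theta=n^{-a}$. Then:

| Range of $a$ | $Q$ |
|---|---|
| $a\ge1/4$ | $\sqrt n$ |
| $1/7\le a\le1/4$ | $(n\theta)^{2/3}$ |
| $1/17\le a\le1/7$ | $(n\theta^2)^{4/5}$ |
| $\frac1{2j^2+4j+1}\le a\le\frac1{2j^2-1}$, $j\ge2$ | $(n\theta^j)^{2j/(2j+1)}$ |

For fixed $\delta$ and $n\to\infty$, we have $Q\asymp n\exp(-\sqrt{2\ln(1/\theta)\ln n})$.

*Proof.* Direct calculation gives
$$
\log_n\frac{Q_{j+1}}{Q_j}=\frac{2\,(1-a(2j^2+4j+1))}{(2j+1)(2j+3)},
$$
and $Q_1\ge\sqrt n$ exactly when $a\le1/4$. This gives the table.

Put $\ell=\ln(1/\theta)$ and $r=2j+1$. Then $\ln Q_j=\ln n+\ell-(\ln n+\ell/2)/r-r\ell/2$. The maximum over real $r>0$ is $\ln n+\ell-\sqrt{\ell(2\ln n+\ell)}$. Rounding the maximizer up to an odd integer loses at most $\ell$. ∎

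A constant fault rate therefore removes the entire polynomial gain of variance reduction, although a gain larger than any power of $\log n$ survives.

**The cost comes from waiting.** Let $\sigma=0$. If the server could recall a chosen client at will, logarithmically many repetitions would remove all faults with high probability. Then $\tilde O(\sqrt n)$ sessions per step would suffice. The gap between $\sqrt n$ and $Q$ needs both faults and random participation.

**Non-vanishing term.** For constant $M$, the floor in Theorem 3.1 is necessary up to logarithms, by the standard two-point argument. Let $g=\sigma\sqrt{\delta/M}$, assume $g^2\le2LF^0$, and give all clients $\frac L2x^2\pm gx$, with $x^0=0$. The honest answer is $Lx\pm gM/\delta$ with probability $\delta/M$, and $Lx$ otherwise. The adversary replaces every exceptional answer by $Lx$. This hides the sign and forces error at least $g$.

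The last term of Theorem 3.1 corresponds to the $\Omega(LF^0\sigma^2/\varepsilon^4)$ samples needed even without faults (Arjevani et al., 2023).

**Comparison to prior works.** For small $\delta$ and $\sigma=0$, we recover the fault-free rate of Li et al. (2021) up to logarithms. DeMoA's bound contains the floor $\delta\zeta^2$ and a deterministic term proportional to $1/p$. Ours contains no $\zeta$, and $Q/(pn)\le1/p$.

The two guarantees concern different faults, and neither implies the other. DeMoA tolerates permanently Byzantine clients, needs only $f$ to be smooth, and bounds the expected squared gradient norm.

## 4 Related Work

**Byzantine-robust FL with partial participation.** Allouah et al. (2024), Malinovsky et al. (2024), and Otsuka, Takezawa and Yamada (2026) assume a fixed Byzantine set and bounded heterogeneity. We take the sampling model and the per-client cache from the last paper, and the clipping of gradient differences from the second.

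**Transient faults.** The closest model is that of Turan et al. (2022), where each agent's status follows a Markov chain. Their method already combines robust aggregation of each agent's history with normalized steps. All agents report in every iteration and draw data from one distribution. Dorfman et al. (2024) handle a sublinear number of identity switches with homogeneous data, using multilevel Monte Carlo over batch sizes. Neither work has to wait for a client to return.

**Debiasing and variance reduction.** Inverse-probability telescoping is due to McLeish (2011) and Rhee and Glynn (2015). In (1), participation supplies the random truncation and an adaptive adversary influences the terms. Dyadic sums come from continual counting (Dwork et al., 2010), and Asi et al. (2021) used them for gradient differences.

**Lower bounds.** Our chain follows Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) proved the fault-free bound $\Omega(n+\sqrt n\,LF^0/\varepsilon^2)$ under individual smoothness, by spreading each hidden direction weakly over the components. We use that device, and our $\sqrt n$ term recovers their bound up to logarithms. Matching distributions up to $k$-fold collisions is familiar from property testing (Raskhodnikova et al., 2009; Valiant, 2011). To our knowledge, the terms $Q_j$ and the online adversary that forces them are new.

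## 5 Conclusion

Under transient faults, a cache removes the heterogeneity floor. With exact gradients, the price is $\tilde\Theta(Q)$ sessions per descent step, set by how soon a few clients return three, five, or more times. Our results are theoretical, and we have not optimized the logarithms or run experiments. Faults that persist across visits, and mixtures of permanent and transient faults, remain open.

## A Algorithm Details

Set $\Lambda=C_0\ln(nK)$ and
$$
H=1+\lceil\log_2K\rceil,\quad \varepsilon_0=\frac{\varepsilon}{4H},\quad \nu=\sigma\sqrt{\frac{2\Lambda}{\delta}},\quad \delta_1=\delta\Big(1+\frac1\Lambda\Big),\quad \theta_1=4\delta_1(1-\delta_1).
$$
Choose $C_0\ge1$ large enough that $\delta_1\le(\bar\delta+1/2)/2$. Then $\theta_1$ is bounded away from one, and $\theta_1\le(1+1/\Lambda)\theta$.

**Parameters of Estimate.** Let $\gamma=\varepsilon_0/(12R)$. Let $J\ge0$ be the largest integer with $\theta_1^J\ge\gamma$, and set
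$$
q_*=\max\left\{\frac{32\sigma^2}{n\varepsilon_0^2},\ \max_{0\le j\le J}\Big(\frac{(J+1)\theta_1^j}{n\gamma^2}\Big)^{\frac1{2j+1}}\right\}.
$$
For $R=2^h\varepsilon/2$ we have $1/\gamma=24H2^h\le24HK$. Hence $J=O(\Lambda)$, and $\theta_1^j=O(\theta^j)$ for $j\le J$.

**Vote.** Given $y_1,\dots,y_r$, return the earliest one that is within $2\nu$ of more than $r/2$ entries, counting itself. If there is none, return $y_1$.

**Census.** Let $r_0=\lceil C\Lambda\rceil$ with $C$ sufficiently large, and let $b=1+\lceil32\sigma^2/(n\varepsilon_0^2)\rceil$.

1. Collect replies for $\lceil2(r_0+b)/p\rceil$ rounds. If some client has fewer than $r_0+b$ replies, return $0$.
2. Let $z_i$ be the Vote of the first $r_0$ replies of client $i$. Apply $\Pi_{z_i,4\nu}$ to its next $b$ replies.
3. Average these $nb$ vectors and return the projection of the average by $\Pi_{0,K\varepsilon}$.

For the initial call, a reply is one answer at $x^0$, and $v_i=\nabla f_i(x^0)$. Since $\|\nabla f(x^0)\|^2\le2LF^0$, every call has $\|\bar v\|\le K\varepsilon$.

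## B Useful Lemmas

We analyze each call conditionally on the history before it. The honest reply in a session is $v_i+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le2\sigma^2$. We define $\xi$ for corrupted sessions too.

Call a session *clean* if it is uncorrupted and $\|\xi\|\le\nu$, and *dirty* otherwise. Given earlier rounds and the current sampled set, Chebyshev's and the Cauchy–Schwarz inequalities give, for any $\rho\ge0$,
$$
\Pr(\text{dirty})\le\delta_1,\qquad \mathbb E\big[(\rho+\|\xi\|)\mathbf 1_{\text{dirty}}\big]\le\rho\delta_1+\sigma\sqrt{2\delta_1}.\tag{2}
$$

**Lemma B.1.** If more than half of the inputs are within $\nu$ of $v$, then Vote is within $3\nu$ of $v$.

*Proof.* Each such input qualifies. Any qualifying input is within $2\nu$ of one of them, because two majorities intersect. ∎

**Lemma B.2.** Let $I_s,B_s$ be indicators adapted to a filtration $(\mathcal F_s)$. Suppose $\mathbb E[I_s\mid\mathcal F_{s-1}]\le q$ and $\mathbb E[I_sB_s\mid\mathcal F_{s-1}]\le q\delta_1$. Then
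$$
\Pr\Big(I_1=\dots=I_r=1,\ \sum_{s\le r}B_s\ge r/2\Big)\le q^r\theta_1^{\lceil r/2\rceil}.
$$

*Proof.* Put $z=(1-\delta_1)/\delta_1>1$. Then $\mathbb E[I_sz^{B_s}\mid\mathcal F_{s-1}]\le2q(1-\delta_1)$. Markov's inequality applied to $\prod_s I_sz^{B_s}$ bounds the probability by $q^r(2(1-\delta_1))^rz^{-\lceil r/2\rceil}$. Now use $2(1-\delta_1)\ge1$ and $r\le2\lceil r/2\rceil$. ∎

## C Analysis of DeCoA under Heterogeneous Data

**Lemma C.1 (Descent Lemma).** If $x^+=x-\eta g/\|g\|$, then
$$
f(x^+)\le f(x)-\eta\|\nabla f(x)\|+2\eta\|g-\nabla f(x)\|+L\eta^2/2.
$$

*Proof.* Combine smoothness with $\langle\nabla f,g/\|g\|\rangle\ge\|g\|-\|g-\nabla f\|\ge\|\nabla f\|-2\|g-\nabla f\|$. These inequalities also hold for $g=0$. ∎

### C.1 Aggregation Error

**Lemma C.2 (Aggregation Error).** If $\|v_i\|\le R$ for all $i$, the estimator (1) satisfies
$$
\mathbb E\|\hat v-\bar v\|\le2R\theta_1^{J+1}+4R\sqrt{\sum_{j=0}^J\frac{\theta_1^j}{nq^{2j+1}}}+\sqrt{\frac{2\sigma^2}{nq}}+C(J+1)\sigma\sqrt{\Lambda\delta}.
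$$

Let $\mathcal F_r$ be the history through stage $r$. Say that $i$ *fails at $r$* if $i\in A_r$ and at least half of its $r$ used sessions are dirty.

In each stage, client $i$ appears with conditional probability $q$. Sum (2) over the possible rounds of its first appearance. This shows that it appears with a dirty first session with conditional probability at most $q\delta_1$. Lemma B.2 gives
$$
\Pr(i\text{ fails at }r)\le q^r\theta_1^{\lceil r/2\rceil}.\tag{3}
$$

Put $\rho=6(2J+1)\nu$. For $r\ge1$, split each cache entry as
$$
w_{i,r}=\Pi_{v_i,\rho}(m_{i,r}),\qquad e_{i,r}=m_{i,r}-w_{i,r},
$$
and set $w_{i,0}=e_{i,0}=0$. Let $\hat w$ and $\hat e$ be (1) with $m$ replaced by $w$ and $e$, respectively.

**Proposition C.3 (Cache stability).** Let $i\in A_r$.

1. We have $\|e_{i,r}\|\le2R$.
2. If $i$ does not fail at $r$, then $e_{i,r}=0$.
3. If $r\ge2$ and $i$ fails at neither $r-1$ nor $r$, then $m_{i,r}=m_{i,r-1}$.

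*Proof.* The cache entry is one of the projected replies, so it is within $2R+\nu$ of $v_i$. This proves claim 1.

The projection $\Pi_{0,R+\nu}$ leaves clean replies unchanged. By Lemma B.1, $\|z_{i,r}-v_i\|\le3\nu$ unless $i$ fails at $r$. The update always maintains $\|m_{i,r}-z_{i,r}\|\le6(r-1)\nu$. These two bounds give claim 2.

In claim 3, $\|z_{i,r}-z_{i,r-1}\|\le6\nu$. Hence $\|m_{i,r-1}-z_{i,r}\|\le6(r-2)\nu+6\nu$, and the entry is kept. ∎

**Proposition C.4 (Noise term).**
$$
\mathbb E\|\hat w-\bar v\|\le\sqrt{\frac{R^2+2\sigma^2}{nq}}+C(J+1)\sigma\sqrt{\Lambda\delta}.
$$

*Proof.* Let $\xi_i$ be the noise in the first session of client $i$. The vectors $\mathbf 1\{i\in A_1\}(v_i+\xi_i)/q$ are independent with means $v_i$. Their average has mean squared error at most $(R^2+2\sigma^2)/(nq)$.

If the session is clean, then $w_{i,1}=v_i+\xi_i$. Otherwise the two differ by at most $\rho+\|\xi_i\|$. By (2), the replacement adds expected error at most $\rho\delta_1+\sigma\sqrt{2\delta_1}$.

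For $r\ge2$, the difference $w_{i,r}-w_{i,r-1}$ has norm at most $2\rho$. It vanishes unless $i$ fails at $r-1$ or $r$. By (3) and the independence of the sampling in stage $r$, the probability that $i\in A_r$ and this happens is at most $2q^r\theta_1^{\lceil(r-1)/2\rceil}$. These stages contribute at most
$$
4\rho\sum_{r\ge2}\theta_1^{\lceil(r-1)/2\rceil}=\frac{8\rho\theta_1}{1-\theta_1}=O(\rho\delta).
$$
Finally, $\rho\delta=6(2J+1)\sigma\sqrt{2\Lambda\delta}$. ∎

**Proposition C.5 (Corruption term).**
$$
\mathbb E\|\hat e\|\le2R\theta_1^{J+1}+R\sqrt{8\sum_{j=1}^J\frac{\theta_1^j}{nq^{2j+1}}}.
$$

*Proof.* Summation by parts gives
$$
\hat e=\sum_{r=1}^{2J}X_r+\frac1{nq^{2J+1}}\sum_{i\in A_{2J+1}}e_{i,2J+1},\qquad
X_r=\frac1{nq^r}\sum_{i\in A_r}e_{i,r}\Big(1-\frac{\mathbf 1\{i\in A_{r+1}\}}q\Big).
$$
The set $A_r$ and the vectors $e_{i,r}$ are $\mathcal F_r$-measurable, whatever the adversary does. Given $\mathcal F_r$, the indicators in $X_r$ are independent Bernoulli($q$) variables. The $X_r$ are therefore martingale differences. Proposition C.3 and (3) yield
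$$
\mathbb E\|X_r\|^2\le\frac{1}{n^2q^{2r+1}}\,\mathbb E\sum_{i\in A_r}\|e_{i,r}\|^2\le\frac{4R^2\theta_1^{\lceil r/2\rceil}}{nq^{r+1}}.
$$
For $r\in\{2j-1,2j\}$, this is at most $4R^2\theta_1^j/(nq^{2j+1})$. Orthogonality and Jensen's inequality give the square-root term. The boundary term has expected norm at most $2R\theta_1^{J+1}$, again by (3). ∎

*Proof of Lemma C.2.* Write $\hat v=\hat w+\hat e$, add the two bounds, and use $1+\sqrt8<4$. ∎

### C.2 Error Analysis

**Lemma C.6.** Under the hypotheses of Theorem 3.1, every call to Estimate or Census has expected error at most $\varepsilon_0$.

*Proof.* Since $H=O(\Lambda)$, the hypothesis on $\varepsilon$ makes $\Lambda^{3/2}\sigma\sqrt\delta$ as small a constant multiple of $\varepsilon_0$ as we wish.

Suppose first that $q_*\le1/2$. Then $q\ge1-e^{-2q_*}\ge q_*$. By the choice of $J$ and $q_*$, the first two terms of Lemma C.2 total at most $6R\gamma=\varepsilon_0/2$. Each of the other two is at most $\varepsilon_0/4$.

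For Census, let $G$ be the event that every client has $r_0+b$ replies and a clean majority among its first $r_0$. Apply the Chernoff bound, and apply Lemma B.2 with $q=1$ along each client's successive sessions. This gives
$$
\Pr(G^c)\le n\big(e^{-r_0/4}+\theta_1^{r_0/2}\big).
$$
The error never exceeds $2K\varepsilon$, so $G^c$ contributes at most $\varepsilon_0/4$ by the choice of $r_0$.

On $G$, we have $\|z_i-v_i\|\le3\nu$ for all $i$. Clean replies are then unchanged, and projected dirty replies lie within $7\nu$ of $v_i$. The error on $G$ is at most
$$
\frac1{nb}\Big\|\sum\xi\Big\|+\frac1{nb}\sum(7\nu+\|\xi\|)\mathbf 1_{\text{dirty}},
$$
where the sums run over those sessions numbered $r_0+1,\dots,r_0+b$ for their client that take place.

We bound the expectation of this expression without conditioning on $G$. At most $nb$ sessions are selected, and selection depends only on the sampling so far. By (2), the expectation is at most
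$$
\sqrt{2\sigma^2/(nb)}+7\nu\delta_1+\sigma\sqrt{2\delta_1}\le\varepsilon_0/2.\qquad\blacksquare
$$

**Lemma C.7.** A call to Estimate with $R=2^h\varepsilon/2$ uses
$$
O\Big(\Lambda+\frac{\Lambda^3(2^hQ+\sigma^2/\varepsilon^2)}{pn}\Big)
$$
rounds.

*Proof.* Both branches use $O\big(\Lambda+\Lambda\min\{1,q_*\}/p+\sigma^2/(pn\varepsilon_0^2)\big)$ rounds. We bound the terms of $q_*$. For $j=0$,
$$
\min\Big\{1,\frac{J+1}{n\gamma^2}\Big\}\le\frac{\sqrt{(J+1)n}}{n\gamma}.
$$
For $1\le j\le J$, we use $\gamma\le\theta_1^j$ to get
$$
n\gamma\Big(\frac{\theta_1^j}{n\gamma^2}\Big)^{\frac1{2j+1}}
=\big(n^{2j}\gamma^{2j-1}\theta_1^j\big)^{\frac1{2j+1}}
\le(n\theta_1^j)^{\frac{2j}{2j+1}}=O(Q_j).
$$
Thus $\min\{1,q_*\}=O\big(\Lambda Q/(n\gamma)+\sigma^2/(n\varepsilon_0^2)\big)$. Substitute $1/\gamma=24H2^h$ and $\varepsilon_0=\varepsilon/(4H)$. ∎

### C.3 Final Bound

*Proof of Theorem 3.1.* Steps have length at most $\eta$, so every call to Estimate has $\|v_i\|\le L2^h\eta=R$. Each $g^k$ is a sum of at most $H$ estimates whose targets telescope to $\nabla f(x^k)$. Lemma C.6 gives $\mathbb E\|g^k-\nabla f(x^k)\|\le\varepsilon/4$.

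Define $x^K$ by one further step and sum Lemma C.1:
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|\le\frac{F^0}{\eta K}+\frac\varepsilon2+\frac{L\eta}2\le\varepsilon.
$$

There are at most $K/2^h$ calls at level $h$, and at most $H$ levels. Summing Lemma C.7 gives $O\big(K\Lambda^4[1+(Q+\sigma^2/\varepsilon^2)/(pn)]\big)$ rounds. The initial Census adds $O(\Lambda/p+\sigma^2/(pn\varepsilon_0^2))$. ∎

## D Analysis of the Lower Bound

### D.1 A Smooth Chain

Write $x=(x_1,\dots,x_N)$ with $x_\ell\in\mathbb R^D$. Let $u_\ell$ and $a_{i,\ell}$ be unit vectors, and let $\gamma\in(0,1]$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
$$
\phi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad \alpha_0=1,\qquad \alpha_\ell(x)=\langle u_\ell,\phi(x_\ell)\rangle,
$$
$$
h_i(x)=\frac\gamma2\|x\|^2-\sum_{\ell=1}^N\psi(\alpha_{\ell-1}(x))\big(2\gamma+\langle a_{i,\ell},\phi(x_\ell)\rangle\big).\tag{4}
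$$
We call the $\ell$-th summand *link* $\ell$. Let $h$ and $\bar a_\ell$ denote averages over clients.

**Lemma D.1.** There are absolute constants $L_0\ge1$ and $c_0\in(0,1]$ with the following properties. Every $h_i$ is $L_0$-smooth. If
$$
\|\bar a_\ell-\gamma u_\ell\|\le c_0\gamma\quad\text{for all }\ell,\tag{5}
$$
then $h(0)-\inf h\le4\gamma N$, and $\|\nabla h(x)\|\ge c_0\gamma$ whenever $\alpha_N(x)\le1/4$.

*Proof.* The maps $\phi,\psi$ and their first two derivatives are bounded independently of $D$. Each link therefore has a bounded Hessian, supported on at most two adjacent blocks. Summing odd and even links separately proves smoothness.

Under (5), $2\gamma+\langle\bar a_\ell,\phi(x_\ell)\rangle\in[0,4\gamma]$. Hence $h(0)\le0$ and $h\ge-4\gamma N$.

For the gradient bound, let $\ell$ be the first index with $\alpha_\ell<1/2$. Put $y=x_\ell$, $u=u_\ell$ and $r=\sqrt{1+\|y\|^2}$. The Jacobian of $\phi$ at $y$ is $P=(I-\phi\phi^\top)/r$. It satisfies $\|P\|\le1$ and $P^{-1}y=r^3y$. Since $\psi(\alpha_{\ell-1})=1$,
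$$
\gamma^{-1}\nabla_{x_\ell}h=(y-APu)-P(\bar a_\ell/\gamma-u)
$$
for some $A\in[1,1+4\|\psi'\|_\infty]$. The quantity $A-1$ comes from link $\ell+1$, if that link exists.

Consider $y-APu$ on the closed set where $\langle u,\phi(y)\rangle\le1/2$ and $A$ lies in this interval. At a zero we would have $r^3y=Au$. Then $\phi(y)=\alpha u$ with $0<\alpha\le1/2$, and $A=\alpha/(1-\alpha^2)^2\le8/9$, a contradiction.

Also, $\|y-APu\|\ge\|y\|-A$. By rotation we may take $y\in\mathbb R^2$ and $u=e_1$. Compactness now gives an absolute lower bound $2c_0$, where we may assume $c_0\le1$. The remaining term has norm at most $c_0$ by (5). ∎

### D.2 Hiding a Direction in Tied Votes

Fix an integer $j\ge0$ and $\kappa\in(0,1]$, with $\kappa\le1/2$ if $j\ge1$. Put $\delta_0=(1-\kappa)\delta$.

Define a reference law $P_0$ on triples $(k,b,\pi)\in[D]\times\{\pm1\}\times\{\pm1\}^{2j}$. The coordinate $k$ and the bit $b$ are independent and uniform. Each $\pi_r$ equals $b$, flipped independently with probability $\delta_0$. Call $\pi$ *tied* if its entries sum to zero, which includes the empty string. Let
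$$
\beta=P_0(\pi\text{ tied})=\binom{2j}j\big(\delta_0(1-\delta_0)\big)^j,
$$
with $\beta=1$ for $j=0$. For $s\in\{\pm1\}^D$, set
$$
P_s(k,b,\pi)=P_0(k,b,\pi)\big(1+\kappa s_kb\,\mathbf 1\{\pi\text{ tied}\}\big).\tag{6}
$$

Under $P_0$, the bit $b$ is uniform given $k$ and a tied $\pi$. It follows that $P_s$ is a probability law, that its marginal on $(k,\pi)$ equals that of $P_0$, and that
$$
\mathbb E_s[be_k]=\kappa\beta s/D.
$$
The true bits are thus biased towards $s$, while the strings $\pi$ reveal nothing about $s$.

**The instance.** Independently for each link $\ell$, draw $s_\ell$ uniformly. Then draw the clients' triples independently from $P_{s_\ell}$. In (4), use
$$
u_\ell=s_\ell/\sqrt D,\qquad a_{i,\ell}=b_{i,\ell}e_{k_{i,\ell}},\qquad\gamma=\kappa\beta/\sqrt D.
$$
Given $s_\ell$, the vector $\bar a_\ell$ has mean $\gamma u_\ell$ and expected deviation at most $1/\sqrt n$. By McDiarmid's inequality, its deviation exceeds $2\sqrt{D/n}$ with probability at most $e^{-D/2}$. Put $C_1=2/c_0$. If $\kappa\beta\ge C_1D/\sqrt n$, then (5) fails with probability at most $Ne^{-D/2}$.

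**The adversary.** Fix $\lambda\in[0,1]$ and divide time into phases of $W=1+\lfloor\lambda/p\rfloor$ rounds. In the $r$-th session of client $i$ during phase $\ell$, for $r\le2j$, all answers use $\pi_{i,\ell,r}$ in place of $b_{i,\ell}$. Its later sessions in that phase are truthful.

**Lemma D.2.** This behavior can be implemented online when sessions are corrupted independently with probability $\delta$.

*Proof.* For $j=0$ there are no lies. Otherwise fix $(s,k,b)$. The factor in (6) lies either in $[1,1+\kappa]$ for all $\pi$, or in $[1-\kappa,1]$ for all $\pi$. Its largest and smallest values therefore have ratio at most $1/(1-\kappa)$. Hence
$$
P_s(\pi_r\ne b\mid k,b,\pi_1,\dots,\pi_{r-1})\le\frac{\delta_0}{1-\kappa}=\delta.
$$
When the session is corrupted, the adversary flips the bit with this conditional probability divided by $\delta$. ∎

We may therefore analyze the process as if all triples were drawn in advance.

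### D.3 No Query Gets Ahead

In the *truncated process*, answers during phase $\ell$ omit the links after $\ell$ and keep the whole quadratic term. A query $x$ in phase $\ell$ is *ahead* if $\alpha_{\ell'}(x)>1/4$ for some $\ell'\ge\ell$.

At a query that is not ahead, the omitted links have zero gradient. The real and truncated processes thus agree until the first query that is ahead.

**Lemma D.3.** Suppose $n\kappa^2\beta\lambda^{2j+1}\le1$. Fix a round in phase $\ell$, a client $i_0$, and a query position in its session. In the truncated process, conditionally on $i_0$ being sampled in that round, this query is ahead with probability at most $3Ne^{-D/64}$.

*Proof.* We treat an unused position as a query at $0$. If a point $x$ is independent of $s_{\ell'}$, Hoeffding's inequality gives
$$
\Pr(\alpha_{\ell'}(x)>1/4)\le e^{-D/32}.\tag{7}
$$
This covers every $\ell'>\ell$.

For $\ell'=\ell$, let $E$ contain $i_0$ and all clients with more than $2j$ sessions in the earlier rounds of this phase. The set $E$ depends only on the sampling. Each $i\ne i_0$ belongs to it independently, with probability at most $(p(W-1))^{2j+1}\le\lambda^{2j+1}$.

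The query is a function of the following:

- the server's randomness, the sampling, and the data of earlier links;
- all pairs $(k_{i,\ell},\pi_{i,\ell})$;
- the bits $b_{i,\ell}$ with $i\in E$.

Compare with the reference experiment in which the triples of link $\ell$ are drawn from $P_0$, independently of $s=s_\ell$. Summing out the bits outside $E$, the joint law of $s$ and the listed variables has likelihood ratio
$$
Z=\prod_{i\in E}\big(1+\kappa s_{k_i}b_i\mathbf 1\{\pi_i\text{ tied}\}\big).
$$
In the reference experiment, given $s$ and $E$, the factors are independent with second moment $1+\kappa^2\beta$. Therefore
$$
\mathbb E_0Z^2=\mathbb E(1+\kappa^2\beta)^{|E|}\le2(1+\kappa^2\beta\lambda^{2j+1})^n\le2e.
$$
Inequality (7) holds for $\ell'=\ell$ in the reference experiment. By Cauchy–Schwarz, the true probability is at most $\sqrt{2e}\,e^{-D/64}$. A union bound over $\ell'$ completes the proof. ∎

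### D.4 Final Bound

**Proposition D.4.** Every algorithm as in Theorem 3.2 has $T>1/(2p)$. Moreover, if $j,\kappa,\lambda$ are as above and
$$
n\kappa^2\beta\lambda^{2j+1}\le1,\qquad\kappa\beta\ge C_1D/\sqrt n,\tag{8}
$$
then
$$
T\ge c\,\frac{\kappa\beta}{\sqrt D}\,K\max\{1,\lambda/p\}.
$$

*Proof.* For the first claim, start at $x^0=0$. Let $f_i(x)=\frac L2x^2$ for $i\ge2$, and $f_1(x)=\frac L2x^2\pm4n\varepsilon x$ with a uniformly random sign. The initial gap is $8\varepsilon^2/L\le F^0$. If $T\le1/(2p)$, client 1 is never sampled with probability at least $1/2$. The expected gradient norm is then at least $2\varepsilon$, a contradiction.

For the second claim, start at $x^0=0$ and set
$$
f_i(x)=\frac{L\omega^2}{L_0}h_i(x/\omega),\qquad
\omega=\frac{4L_0\varepsilon}{c_0\gamma L},\qquad
N=\Big\lfloor\frac{c_0^2\gamma LF^0}{64L_0\varepsilon^2}\Big\rfloor\le K.
$$
Under (5), Lemma D.1 shows that Assumption 2.1 holds. It also shows that $\|\nabla f(x)\|\ge4\varepsilon$ whenever $\alpha_N(x/\omega)\le1/4$.

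We claim that $T>(N-1)W$. This is clear if $N\le1$. Otherwise, suppose it is false, and consider three events in the truncated process, with points rescaled by $\omega$.

- Some query is ahead. By Lemma D.3 and $pW\le2$, this has probability at most $pNWnM\cdot3Ne^{-D/64}\le6nMK^2e^{-D/64}$.
- The output has $\alpha_N>1/4$. The output is independent of $s_N$, so (7) bounds this probability by $e^{-D/32}$.
- Condition (5) fails. This has probability at most $Ke^{-D/2}$.

The total is at most $8nMK^2e^{-D/64}\le1/2$. Outside these events, the two processes agree, the instance is admissible, and $\|\nabla f(\hat x)\|\ge4\varepsilon$. Hence
$$
\mathbb E\big[\|\nabla f(\hat x)\|\,\mathbf 1\{(5)\text{ holds}\}\big]\ge2\varepsilon.
$$
The algorithm's guarantee, applied to each admissible instance with the adversary of Lemma D.2, bounds the same expectation by $\varepsilon$. This contradiction proves the claim.

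Since $W\le2/p<4T$, we obtain $(N+1)W<9T$. Finally, $N+1\ge c\gamma K$ and $W\ge\max\{1,\lambda/p\}$. ∎

*Proof of Theorem 3.2.* We apply Proposition D.4 with three choices of parameters. The assumption $n\ge CD^2$ makes the first two admissible.

**(a)** Take $j=0$, $\kappa=1$ and $\lambda=0$. This gives $T\ge cK/\sqrt D$.

**(b)** Take $j=0$, $\kappa=C_1D/\sqrt n$ and $\lambda=(C_1D)^{-2}$. This gives $T\ge cK\sqrt n/(pnD^{3/2})$.

**(c)** Let $j\ge1$ satisfy $Q_j>\sqrt n$. Then $n\theta^j>1$, so $j=O(D)$. Take
$$
\kappa=\frac1{2j},\qquad\lambda=(n\theta^j)^{-1/(2j+1)}.
$$
We have $4^j/(2\sqrt j)\le\binom{2j}j\le4^j$ and $(1-\kappa)^j\ge1/2$. Hence $\theta^j/(4\sqrt j)\le\beta\le\theta^j$. The first condition of (8) follows, and $\kappa\beta\ge\theta^j/(8j^{3/2})$.

If the second condition of (8) also holds, then
$$
T\ge\frac{cK\theta^j\lambda}{pD^2}=\frac{cKQ_j}{pnD^2}.
$$
If it fails, then $Q_j\le n\theta^j\le8j^{3/2}C_1D\sqrt n=O(D^{5/2}\sqrt n)$. In that case (b) gives $T\ge cKQ_j/(pnD^4)$.

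Together with $T>1/(2p)$, these bounds show that $T\ge cD^{-4}\max\{1/p,\ K,\ KQ/(pn)\}$, which proves the theorem. ∎
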